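# A Pinching Inequality for Totally Nonnegative Matrices, with Determinant Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a totally nonnegative matrix are shown to majorize the eigenvalues of each of its pinchings. The blocks need not consist of consecutive indices, and the matrix need not be symmetric or diagonalizable. The result holds for every matrix whose products with nonnegative diagonal matrices have only nonnegative eigenvalues, so it also contains the Hermitian positive-semidefinite case. It strengthens the Hadamard–Fischer inequality and implies a Hoffman–Wielandt inequality for pinchings. For a given partition, the spectra of every totally nonnegative matrix and of its diagonal blocks can be reproduced by a positive-semidefinite matrix if and only if the blocks are consecutive.

For non-singular matrices in the class, we obtain a decreasing sequence of upper bounds for the determinant. It starts at the determinant of the pinching and converges geometrically, at a rate that depends only on the ratio of the extreme eigenvalues. Finally, we determine the partitions into consecutive blocks for which the block Jacobi matrix of every non-singular totally nonnegative matrix has real eigenvalues.

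## 1. Introduction

Decompose a square matrix as $M=M_D+M_{\rm off}$, where the *pinching* $M_D$ consists of the diagonal blocks. The Hadamard–Fischer inequality $\det(M)\le\det(M_D)$ holds for Hermitian positive-definite matrices, M-matrices and totally nonnegative matrices [7]. Ipsen and Lee [13] bound the error of $\det(M_D)$ as an approximation to $\det(M)$, and refine the approximation by expanding $\log(I+M_D^{-1}M_{\rm off})$. They state corollaries for the first two classes, but none for the third. We show in §4 that their hypotheses can indeed fail for totally nonnegative matrices.

For Hermitian matrices the Hadamard–Fischer inequality is a consequence of something stronger: the eigenvalues of $M$ majorize those of $M_D$ [5, §II.5]. Totally nonnegative matrices and their pinchings also have real eigenvalues. We therefore ask: *does the pinching inequality hold for totally nonnegative matrices?* The Hermitian proof writes $M_D$ as an average of matrices similar to $M$ and uses the convexity of sums of largest eigenvalues. That convexity is not available for non-Hermitian matrices. Nevertheless the answer is yes, for every partition, and it supplies the missing determinant bounds.

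The closest earlier result is due to Garloff [9], who proved the majorization for oscillatory matrices when all blocks are $1\times1$. The interlacing theorems of Friedland [8] and Pinkus [16] compare $M$ with a single principal submatrix. Skandera and Soskin [19] carry the Barrett–Johnson inequalities for products of principal minors over to totally nonnegative matrices, and Blekherman et al. [6] extend Fischer's inequality to certain hyperbolic polynomials in symmetric matrices. We have not found the majorization for general blocks in the literature.

Our main tool is the Helton–Vinnikov theorem [12, 15]. Its use for transferring Hermitian eigenvalue inequalities to polynomials is known [18, 20]. The natural polynomial for our problem is not hyperbolic in general, and we repair this by squaring its variables, a device that Amini [1, Lemma 3.2] applies to independence polynomials of graphs.

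### Overview

The pinching inequality is proved in §2.1. For consecutive blocks, and only for those, it extends to all relations between spectra that hold for positive-semidefinite matrices (§2.2). Two-sided error bounds for $\det(M_D)$ (§3.1) lead to a convergent sequence of upper bounds for $\det(M)$ (§3.2). In §4 we determine when the real-eigenvalue hypothesis of [13] holds. In §5 we give matrices for which the expansion of [13] diverges, while the new sequence converges at a rate independent of the order.

### Notation

The matrix $M$ has order $n$, and $\alpha_1,\dots,\alpha_k$ is a partition of $\{1,\dots,n\}$ into *blocks* of sizes $n_1,\dots,n_k$. The blocks are *consecutive* if each is an interval, and they are then numbered in their natural order. The submatrix with rows $\beta$ and columns $\beta'$ is $M[\beta,\beta']$, and $M_{ij}\equiv M[\alpha_i,\alpha_j]$. With the coordinate projectors $P_i$ onto the blocks,
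$$M_D\equiv\sum_{i=1}^kP_iMP_i,\qquad M_{\rm off}\equiv M-M_D,\qquad \nu\equiv\operatorname{trace}(M_{\rm off}^2).$$
Thus $\nu$ is the sum of $m_{ij}m_{ji}$ over all ordered pairs $i,j$ in different blocks.

Real eigenvalues are ordered as $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, and $\lambda(X)$ is their list. The spectral radius is $\rho(X)$. We write $\lambda(X)\prec\lambda(Y)$ if $\sum_{i\le j}\lambda_i(X)\le\sum_{i\le j}\lambda_i(Y)$ for all $j$, and the traces are equal.

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *totally positive* (TP) if they are positive. We use the following standard facts [2, 17].

- **(T1)** Products and submatrices of TN matrices are TN. Total nonnegativity is preserved by repeating a row or column next to itself, inserting zero rows or columns, forming direct sums, and reversing the order of both rows and columns.
- **(T2)** A TP matrix has distinct positive eigenvalues, and every TN matrix is a limit of TP matrices. Hence TN matrices have nonnegative eigenvalues.
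- **(T3)** A non-singular TN matrix has positive principal minors, and it factors as $LU$ with $L$ lower triangular, $U$ upper triangular, and both TN.

## 2. Eigenvalues of Pinchings

We compare $\lambda(M)$ with the eigenvalues of the diagonal blocks, by means of the following result.

**Theorem 2.1** (Helton and Vinnikov [12]; in this form [15]). *Let $h(x,y,z)$ be a homogeneous polynomial of degree $d$ with $h(1,0,0)=1$. If $x\mapsto h(x,y,z)$ has only real zeros for all real $y,z$, then there are real symmetric matrices $A,B$ of order $d$ such that*
$$h(x,y,z)=\det(xI-yA-zB).$$

The hypothesis forces the coefficients of $h$ to be real.

### 2.1. Arbitrary Blocks

Call a complex matrix $M$ *D-nonnegative* if $MD$ has only real nonnegative eigenvalues for every nonnegative diagonal matrix $D$. The strict version of this property is known as D-positivity [14].

TN matrices are D-nonnegative by (T1) and (T2). So are Hermitian positive-semidefinite matrices, because $MD$ has the same eigenvalues as $D^{1/2}MD^{1/2}$. Principal submatrices inherit the property, as one sees by setting entries of $D$ to zero.

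**Lemma 2.2.** *Let $M$ be D-nonnegative and $k=2$. There are real symmetric matrices $A,B$ of order $2n$ such that the eigenvalues of $A$, of $B$, and of each of $A+B$ and $A-B$ are, respectively,*
$$\pm\sqrt{\lambda_j(MP_1)},\qquad \pm\sqrt{\lambda_j(MP_2)},\qquad \pm\sqrt{\lambda_j(M)},\qquad 1\le j\le n.$$

*Proof.* The polynomial
$$h(x,y,z)\equiv\det\big(x^2I-M(y^2P_1+z^2P_2)\big)$$
is homogeneous of degree $2n$, and $h(1,0,0)=1$. For real $y,z$ the matrix $M(y^2P_1+z^2P_2)$ has nonnegative eigenvalues. Their positive and negative square roots are the zeros of $h$ in $x$, so these zeros are real. Apply Theorem 2.1 and evaluate at $(y,z)=(1,0)$, $(0,1)$ and $(1,\pm1)$. ∎

The eigenvalues of $MP_i$ are those of $M_{ii}$ together with $n-n_i$ zeros. The essential feature of Lemma 2.2 is that $A+B$ and $A-B$ have the same spectrum.

**Theorem 2.3** (Pinching Inequality). *If $M$ is D-nonnegative, in particular if $M$ is TN, then for every partition*
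$$\lambda(M_D)\prec\lambda(M).$$
*Equivalently, $\sum_jf(\lambda_j(M_D))\le\sum_jf(\lambda_j(M))$ for every convex function $f$ on $[\lambda_n(M),\lambda_1(M)]$.*

*Proof.* Let $k=2$, and take $A,B$ from Lemma 2.2. Both $(A+B)^2$ and $(A-B)^2$ have the eigenvalues of $M\oplus M$. Since
$$A^2+B^2=\tfrac12(A+B)^2+\tfrac12(A-B)^2,$$
Ky Fan's inequality for sums of symmetric matrices [5] gives
$$\lambda(A^2+B^2)\prec\lambda(M\oplus M).$$
The symmetric matrix
$$\begin{pmatrix}A\\B\end{pmatrix}\begin{pmatrix}A&B\end{pmatrix}=\begin{pmatrix}A^2&AB\\BA&B^2\end{pmatrix}$$
has the eigenvalues of $A^2+B^2$ and $2n$ further zeros. Its pinching $A^2\oplus B^2$ has the eigenvalues of $M_D\oplus M_D$ and $2n$ further zeros. All these eigenvalues are nonnegative. The Hermitian pinching inequality therefore implies, for $1\le j\le n$,
$$2\sum_{i=1}^j\lambda_i(M_D)\le\sum_{i=1}^{2j}\lambda_i(A^2+B^2)\le2\sum_{i=1}^j\lambda_i(M).$$
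The traces of $M$ and $M_D$ agree, so $\lambda(M_D)\prec\lambda(M)$.

For $k>2$, apply this to $\alpha_1$ and its complement, and use induction on the principal submatrix indexed by the complement. Majorization is transitive, and it is preserved when the same numbers are appended to both lists. The statement about convex functions is the standard characterization of majorization [5, §II.3]. ∎

The choice $f(t)=-\ln(t)$ gives the Hadamard–Fischer inequality for non-singular $M$, and the case $k=n$ contains Garloff's theorem.

The theorem also bounds how far the eigenvalues move when $M_{\rm off}$ is discarded. No eigenvector condition number appears, although $M$ and $M_D$ may be defective.

**Corollary 2.4.** *If $M$ is D-nonnegative then for every partition*
$$\sum_{j=1}^n\big(\lambda_j(M)-\lambda_j(M_D)\big)^2\le\nu\le\|M_{\rm off}\|_F^2 .$$

*Proof.* Abbreviate $\lambda_j\equiv\lambda_j(M)$ and $\mu_j\equiv\lambda_j(M_D)$. From $\operatorname{trace}(M_DM_{\rm off})=0$ follows $\sum_j\lambda_j^2-\sum_j\mu_j^2=\nu$. Summation by parts gives
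$$\nu-\sum_j(\lambda_j-\mu_j)^2=2\sum_j\mu_j(\lambda_j-\mu_j)=2\sum_{j<n}(\mu_j-\mu_{j+1})\sum_{i\le j}(\lambda_i-\mu_i)\ge0 .$$
The second bound is the Cauchy–Schwarz inequality. ∎

Weyl's inequalities for $A+B$ in Lemma 2.2 yield bounds for individual eigenvalues.

**Corollary 2.5.** *If $M$ is D-nonnegative and $k=2$ then*
$$\sqrt{\lambda_{i+j-1}(M)}\le\sqrt{\lambda_i(M_{11})}+\sqrt{\lambda_j(M_{22})},\qquad 1\le i\le n_1,\quad 1\le j\le n_2 .$$

For positive-semidefinite matrices this holds without the square roots. The next example shows that TN matrices need them.

**Example 1.** For $0\le\eta\le1$ let $H_n(\eta)$ be the Hessenberg matrix of order $n$ with ones on and above the diagonal, and $\eta$ on the subdiagonal. Its $i$th row is $\eta u_{i-1}+(1-\eta)u_i$, where $u_i$ has ones in the positions $j\ge i$ and zeros elsewhere. Thus $H_n(\eta)$ is the product of a nonnegative bidiagonal matrix and a submatrix of the upper triangular matrix of all ones. Hence it is TN.

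Subtracting the second row from the first shows that $p_n(t)\equiv\det(tI-H_n(\eta))$ satisfies
$$p_0=1,\qquad p_1=t-1,\qquad p_n=(t-1+\eta)\,p_{n-1}-\eta t\,p_{n-2}.\tag{2.1}$$
For $\eta=1$ the solution is $t^{(n-1)/2}U_{n+1}(\sqrt t/2)$, where $U_{n+1}$ is a Chebyshev polynomial of the second kind. Therefore
$$\lambda_1(H_n(1))=4\cos^2\frac{\pi}{n+2}.$$
Partition the indices into odd and even ones. Both diagonal blocks are unit upper triangular. So Corollary 2.5 with $i=j=1$ is asymptotically attained as $n\to\infty$, and its version without square roots fails for all $n\ge3$.

### 2.2. Consecutive Blocks

For consecutive blocks the variables need not be squared. The next lemma is a matrix relative of results on oscillatory kernels with sign-changing weights [4]; we include a proof.

**Lemma 2.6.** *Let $M$ be TN, and let $P_1,P_2$ belong to two consecutive blocks. Then $M(yP_1+zP_2)$ has only real eigenvalues, for all real $y,z$.*

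*Proof.* By (T2) we may assume that $M$ is TP. If $yz\ge0$, the matrix or its negative is TN. It remains, after a change of sign, to treat $y>0>z$.

For $s\ge0$ set $Z(s)\equiv M_{11}-M_{12}(M_{22}+sI)^{-1}M_{21}$. For subsets $\beta,\beta'\subseteq\alpha_1$ of equal size,
$$\begin{aligned}\det(M_{22}+sI)\,\det Z(s)[\beta,\beta']&=\det\,(M+sP_2)[\beta\cup\alpha_2,\beta'\cup\alpha_2]\\&=\sum_{\delta\subseteq\alpha_2}s^{\,n_2-|\delta|}\det M[\beta\cup\delta,\beta'\cup\delta]>0 .\end{aligned}$$
No signs occur in the sum, because $\alpha_2$ follows $\alpha_1$, which places the terms $s$ on the main diagonal of the submatrix. Thus $Z(s)$ is TP. Its eigenvalues $\theta_1(s)>\dots>\theta_{n_1}(s)>0$ are continuous and bounded on $[0,\infty)$.

A number $x>0$ is an eigenvalue of $M(yP_1+zP_2)$ if and only if $M-(x/y)P_1+(x/|z|)P_2$ is singular, that is, if and only if
$$x/y=\theta_j(x/|z|)\quad\text{for some }j.$$
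By the intermediate value theorem there is a positive solution for each $j$. Different $j$ give different solutions, so there are $n_1$ distinct positive eigenvalues. The same argument for the negated matrix, with rows and columns reversed, gives $n_2$ distinct negative eigenvalues. ∎

**Theorem 2.7.** *For a partition of $\{1,\dots,n\}$ the following are equivalent.*

1. *The blocks are consecutive.*
2. *For every TN matrix $M$ there is a real symmetric positive-semidefinite matrix $S$ with $\lambda(S)=\lambda(M)$ and $\lambda(S_{ii})=\lambda(M_{ii})$, $1\le i\le k$.*

*Proof.* Suppose the blocks are consecutive. The case $k=1$ is trivial. For $k=2$, Lemma 2.6 and Theorem 2.1 give symmetric $A,B$ of order $n$ with
$$\det\big(xI-M(yP_1+zP_2)\big)=\det(xI-yA-zB).$$
Thus $A$, $B$ and $A+B$ have the eigenvalues of $MP_1$, $MP_2$ and $M$. In particular $A=F_1F_1^T$ and $B=F_2F_2^T$, where $F_i$ has $n_i$ columns. Then $S\equiv(F_1\ \ F_2)^T(F_1\ \ F_2)$ has the eigenvalues of $A+B$, and $S_{ii}=F_i^TF_i$ has those of $M_{ii}$.

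For $k>2$, apply this construction to $\alpha_1$ and its complement. By induction the trailing principal submatrix has a model $S'$ for the remaining blocks. The symmetric matrices $S'$ and $F_2^TF_2$ have the same eigenvalues. So we can multiply $F_2$ on the right by an orthogonal matrix to achieve $F_2^TF_2=S'$.

Conversely, suppose some block is not an interval. It then contains two indices $i$ and $i+r+1$, with $r\ge1$, and none in between. In $H_3(1)$, replace the middle row by $r$ copies of itself, and then the middle column by $r$ copies of itself divided by $r$. Place the result in rows and columns $i,\dots,i+r+1$ of a zero matrix, and call this TN matrix $M$.

The non-zero eigenvalues of $M$ are those of $H_3(1)$, so $\lambda_1(M)=(3+\sqrt5)/2>2$. The diagonal block containing $i$ has largest eigenvalue $1$, and the traces of all other diagonal blocks add up to $1$. Hence $\lambda_1(M)>\sum_j\lambda_1(M_{jj})$. But every positive-semidefinite matrix satisfies $\lambda_1(S)\le\sum_j\lambda_1(S_{jj})$. ∎

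For consecutive blocks, then, the spectra of a TN matrix and its diagonal blocks obey every relation that holds in the positive-semidefinite case, including all of Horn's inequalities. For other partitions some of these relations fail, but the pinching inequality survives.

## 3. Determinant Approximations

Throughout this section $M$ is non-singular and D-nonnegative, its eigenvalues lie in an interval $[a,b]$ with $a>0$, and the partition is arbitrary. By Theorem 2.3 the eigenvalues of $M_D$ also lie in $[a,b]$. The quantity to be estimated is
$$E\equiv\ln(\det(M_D))-\ln(\det(M)).$$

### 3.1. The Error of the Pinching

With $t_+\equiv\max(t,0)$ define
$$\xi(t)\equiv\sum_{j=1}^n\Big((\lambda_j(M)-t)_+-(\lambda_j(M_D)-t)_+\Big).$$
This function is continuous, and Theorem 2.3 says that $\xi\ge0$. For Hermitian $M$ it is Koplienko's spectral shift function of the pair $M,M_D$ [10].

For $f\in C^2[a,b]$ and $\lambda\in[a,b]$, Taylor's formula reads
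$$f(\lambda)=f(a)+f'(a)(\lambda-a)+\int_a^bf''(t)(\lambda-t)_+\,dt .$$
Summing over both spectra and using the equality of the traces gives
$$\sum_jf(\lambda_j(M))-\sum_jf(\lambda_j(M_D))=\int_a^bf''(t)\,\xi(t)\,dt .$$
For the logarithm and for powers this becomes
$$E=\int_a^b\frac{\xi(t)}{t^2}\,dt,\qquad c_p\equiv\int_a^bt^p\xi(t)\,dt=\frac{\operatorname{trace}(M^{p+2})-\operatorname{trace}(M_D^{p+2})}{(p+1)(p+2)},\quad p\ge0.\tag{3.1}$$

**Theorem 3.1.** *Let $M$ be D-nonnegative with eigenvalues in $[a,b]$, $a>0$. Then*
$$1-e^{-\nu/(2b^2)}\le\frac{\det(M_D)-\det(M)}{\det(M_D)}\le1-e^{-\nu/(2a^2)} .$$

*Proof.* Since $\xi\ge0$ and $c_0=\nu/2$, (3.1) implies $\nu/(2b^2)\le E\le\nu/(2a^2)$. The relative error equals $1-e^{-E}$. ∎

Both bounds are asymptotically attained by $\left(\begin{smallmatrix}1&\varepsilon\\ \varepsilon&1\end{smallmatrix}\right)$, with $[a,b]=[1-\varepsilon,1+\varepsilon]$ and $\varepsilon\to0$. They contain no factor $n$. For a banded matrix with consecutive blocks, $\nu$ involves only entries near the block boundaries. Since $E$ does not change when $M$ is multiplied by a positive diagonal matrix, the bounds may be applied after any such scaling.

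### 3.2. A Monotone Sequence of Higher Order Approximations

If $\nu=0$ then $\det(M_D)$ is exact, so assume $\nu>0$. Then $\xi$ is a nonnegative weight that does not vanish identically. Its $m$-point Gauss rule has nodes $t_1,\dots,t_m$ in $(a,b)$ and positive weights $w_1,\dots,w_m$, and it is exact for polynomials of degree at most $2m-1$ [11]. The rule is determined by $c_0,\dots,c_{2m-1}$, hence by the traces of the powers of $M$ and $M_D$ up to exponent $2m+1$. Define
$$G_0\equiv0,\qquad G_m\equiv\sum_{i=1}^m\frac{w_i}{t_i^2},\qquad \Gamma_m\equiv\det(M_D)\,e^{-G_m}.$$

Bai and Golub [3] bound determinants by quadrature for the eigenvalue distribution of $M$, which has mass $n$. Theorem 2.3 allows us to use the weight $\xi$ instead, and this makes the error proportional to that of the pinching.

**Theorem 3.2.** *Let $M$ be D-nonnegative with eigenvalues in $[a,b]$, $a>0$, and let $\nu>0$. Then*
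$$\det(M_D)=\Gamma_0\ge\Gamma_1\ge\Gamma_2\ge\dots\ge\det(M).$$
*With $\kappa\equiv b/a$ and $m\ge1$,*
$$\ln(\Gamma_m)-\ln(\det(M))\le\epsilon_mE,\qquad\text{where}\quad\epsilon_m\equiv4\,(1+2m\sqrt\kappa)\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2m}.$$
*If also $\epsilon_m<1$ then $\det(M)\ge\det(M_D)\,e^{-G_m/(1-\epsilon_m)}$.*

*Proof.* Let $u$ be the polynomial of degree at most $2m-1$ that interpolates $t^{-2}$ and its derivative at $t_1,\dots,t_m$. All even derivatives of $t^{-2}$ are positive, so the Hermite remainder formula gives $u(t)\le t^{-2}$ on $[a,b]$. Hence $G_m=\int u\,\xi\le E$. The $(m+1)$-point rule also integrates $u$ exactly and has positive weights, so $G_m\le G_{m+1}$. This proves the monotonicity.

For the rate, note that $\nu>0$ forces $a<b$. With the Chebyshev polynomial $T_m$ of the first kind, set
$$q(t)\equiv T_m\Big(\frac{b+a-2t}{b-a}\Big)\Big/\,T_m\Big(\frac{b+a}{b-a}\Big).$$
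Then $q(0)=1$, and $|q|\le2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^m$ on $[a,b]$. With $\cosh\phi\equiv(b+a)/(b-a)$, $\phi>0$, we have
$$0<-q'(0)=\frac{m\tanh(m\phi)}{\sqrt{ab}}\le\frac m{\sqrt{ab}} .$$
So $g(t)\equiv q(t)^2\,(1-2q'(0)t)$ satisfies $g(0)=1$, $g'(0)=0$, and $0\le g\le\epsilon_m$ on $[a,b]$. Consequently $v(t)\equiv(1-g(t))/t^2$ is a polynomial of degree $2m-1$, and
$$(1-\epsilon_m)\,t^{-2}\le v(t)\le t^{-2}\quad\text{on }[a,b].$$
Therefore
$$G_m\ge\sum_iw_iv(t_i)=\int_a^bv\,\xi\ge(1-\epsilon_m)E .$$
Both remaining claims follow, because $\ln(\Gamma_m)-\ln(\det(M))=E-G_m$. ∎

The one-point rule has node $c_1/c_0$ and weight $c_0$. It gives an explicit sharpening of the Hadamard–Fischer inequality.

**Corollary 3.3.** *If $M$ is non-singular and D-nonnegative, and $\nu>0$, then*
$$\det(M)\le\det(M_D)\,\exp\left(-\frac{9\,\nu^3}{2\,\big(\operatorname{trace}(M^3)-\operatorname{trace}(M_D^3)\big)^2}\right).$$

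The upper bounds $\Gamma_m$ require no knowledge of $a$ and $b$. Our statements refer to exact arithmetic. Computing Gauss rules from the moments $c_p$ is ill-conditioned for large $m$, and we do not analyze this here.

## 4. Comparison with the Zone Expansion

Let $J\equiv M_D^{-1}M_{\rm off}$, which up to sign is the block Jacobi matrix. The error bound for $\det(M_D)$ in [13, Theorem 2.1] assumes that the eigenvalues of $J$ are real and greater than $-1$. The zone expansion in [13, §2.2],
$$\ln(\det(M_D))+\sum_{p\ge1}\frac{(-1)^{p-1}}p\operatorname{trace}(J^p),\tag{4.1}$$
assumes $\rho(J)<1$. For Hermitian positive-definite matrices the first assumption holds for every partition. For TN matrices it is guaranteed for very few.

**Theorem 4.1.** *Fix a partition into $k$ consecutive blocks. The eigenvalues of $J$ are real for every non-singular TN matrix $M$ if and only if*
$$k\le2,\qquad\text{or}\qquad n_2=\dots=n_k=1,\qquad\text{or}\qquad n_1=\dots=n_{k-1}=1 .$$
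*In these cases the eigenvalues are greater than $-1$. If $k\le2$ then also $\rho(J)<1$.*

The necessity rests on two examples.

**Example 2.** Let $M=H_{r+2}(\eta)$ with $0<\eta<1$ and block sizes $1,r,1$, where $r\ge2$. The middle block is $H\equiv H_r(\eta)$, and $\det(H)=(1-\eta)^{r-1}$ by (2.1). The first row and the last column of $H$ consist of ones. Hence the Schur complement of $xH$ in $xM_D+M_{\rm off}$ is
$$\begin{pmatrix}x-\eta/x&1-1/x\\-\omega/x&x-\eta/x\end{pmatrix},\qquad\text{where}\quad\omega\equiv\eta^2(H^{-1})_{r1}=\eta^2\Big(\frac{\eta}{\eta-1}\Big)^{r-1}.$$
It follows that
$$\det(xI+J)=x^{r-2}\big((x^2-\eta)^2+\omega(x-1)\big).\tag{4.2}$$
The zeros of the quartic have sum of squares $4\eta$ and product $\eta^2-\omega$. If they were all real, the arithmetic-geometric mean inequality would give $|\eta^2-\omega|\le\eta^2$. But $|\omega|\to\infty$ as $\eta\to1$. So $J$ has non-real eigenvalues for $\eta$ close to $1$.

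**Example 3.** The matrix
$$N=\begin{pmatrix}3&3&1&0\\1&3&3&1\\0&1&3&3\\0&0&1&3\end{pmatrix}$$
is TN, since it is a submatrix of the cube of an upper bidiagonal matrix of ones. Let $N_D$ be its pinching with block sizes $2,2$. Form $M=RNC$ of order $r+4$ by inserting $r\ge1$ additional copies of the second row and of the third column, where $R$ and $C$ are the corresponding selection matrices. Then $M$ is TN. Give it block sizes $2,1,\dots,1,2$.

The scalar diagonal blocks equal $3$, so $CM_D^{-1}R=N_D^{-1}+\frac r3e_3e_2^T$. The matrices $M_D^{-1}M$ and $CM_D^{-1}RN$ have the same non-zero eigenvalues. Hence every non-real eigenvalue of
$$W\equiv CM_D^{-1}RN-I=\begin{pmatrix}0&0&-1&-1/2\\0&0&4/3&1/2\\r/3&r+1/2&r&r/3\\0&-1/6&0&0\end{pmatrix}$$
is an eigenvalue of $J$. We have
$$\det(xI+W)=x^4-\tfrac7{12}x^2+r(x-1)\big(x^2+\tfrac1{108}\big).$$
The squares of the reciprocals of the zeros add up to $1-216\big(1+\frac7{12r}\big)<0$, so some zeros are not real. Although $M$ is singular, $M_D$ is not. Thus non-real eigenvalues persist for nearby TP matrices, which exist by (T2).

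*Proof of Theorem 4.1.* Suppose none of the three conditions holds. If an interior block has size $r\ge2$, place the matrix from Example 2 on this block and its two adjacent indices. Otherwise $k\ge3$, all interior blocks have size $1$, and $n_1,n_k\ge2$. Then place a TP matrix from Example 3, with $r=k-2$, on the interior blocks and two adjacent indices on either side. In both cases, a direct sum with identity matrices gives a non-singular TN matrix for which $J$ has non-real eigenvalues.

For sufficiency, the case $k=1$ is trivial, and the third condition reduces to the second by reversal. Write
$$M=\begin{pmatrix}M_{11}&X\\Y&M'\end{pmatrix},\qquad K\equiv YM_{11}^{-1}X,\qquad\Sigma\equiv M'-K,\qquad M_D=M_{11}\oplus M'_D .$$
Factor $M=LU$ as in (T3). Let $L'$ consist of the last $n-n_1$ rows of $L$, and $U'$ of the last $n-n_1$ columns of $U$. With $Q\equiv I-P_1$ we have $K=L'P_1U'$ and $\Sigma=L'QU'$.

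Let $\Delta$ be the diagonal part of $M'$, which is positive. The non-zero eigenvalues of $\Delta^{-1}(yK+z\Sigma)$ are those of
$$(U'\Delta^{-1}L')(yP_1+zQ).$$
The first factor is TN. So these eigenvalues are real for all real $y,z$ by Lemma 2.6, and nonnegative for $y,z\ge0$. Theorem 2.1 yields the polynomial identity
$$\det(x\Delta-yK-z\Sigma)=\det(\Delta)\det(xI-yA-zB),\tag{4.3}$$
where $A$ is positive-semidefinite and, since $\Sigma$ is non-singular, $B$ is positive-definite.

Let $\lambda\neq1$ be an eigenvalue of $M_D^{-1}M=I+J$. Taking a Schur complement in $M-\lambda M_D$ shows that
$$\Sigma+\frac\lambda{\lambda-1}K-\lambda M'_D\quad\text{is singular.}\tag{4.4}$$

If $n_2=\dots=n_k=1$ then $M'_D=\Delta$. By (4.3) the matrix $B+\frac\lambda{\lambda-1}A-\lambda I$ is singular. However, its imaginary part is definite when $\lambda$ is not real, and the matrix itself is positive-definite when $\lambda\le0$. Hence $\lambda>0$.

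If $k=2$ then $M'_D=K+\Sigma$, and (4.4) says that $(1-\lambda)^2(K+\Sigma)-K$ is singular. By (4.3) so is $(1-\lambda)^2(A+B)-A$. Hence $0\le(1-\lambda)^2<1$, so $\lambda-1$ is real and $|\lambda-1|<1$. ∎

Thus, for two consecutive blocks, both results of [13] apply to all non-singular TN matrices. For three consecutive blocks $\rho(J)$ can be arbitrarily large, by (4.2). Theorems 3.1 and 3.2 are not subject to these restrictions.

## 5. Application to Hessenberg Toeplitz Matrices

We compare the two sequences of approximations for $M=H_n(\eta)$, with fixed $\frac12<\eta<1$ and block sizes $1,n-2,1$. Since $\det(H_n(\eta))=(1-\eta)^{n-1}$, the error of the pinching is $E=-2\ln(1-\eta)$ for all $n\ge3$.

**Zone expansion.** By (4.2), $\rho(J)^4\ge|\eta^2-\omega|$, where $|\omega|=\eta^2\big(\eta/(1-\eta)\big)^{n-3}$. So $\rho(J)$ grows exponentially with $n$. The power series $\sum_p\operatorname{trace}(J^p)z^p$ has radius of convergence $1/\rho(J)$. Therefore (4.1) diverges for all sufficiently large $n$.

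**Monotone approximations.** The eigenvalues of $M$ are positive, and they lie in
$$[a,b]=\big[(1-\sqrt\eta)^2,\ (1+\sqrt\eta)^2\big].$$
Indeed, a number $t>0$ outside this interval satisfies $|t-1+\eta|>2\sqrt{\eta t}$ and $|t-1|>\sqrt{\eta t}$. Induction in (2.1) then gives $|p_j(t)|>\sqrt{\eta t}\,|p_{j-1}(t)|$ for all $j\ge1$, so $p_n(t)\ne0$.

Theorem 3.2 now implies
$$0\le\ln(\Gamma_m)-\ln(\det(M))\le8\,|\ln(1-\eta)|\left(1+2m\,\frac{1+\sqrt\eta}{1-\sqrt\eta}\right)\eta^m ,$$
independently of the order $n$.
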